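# Separating a Langevin process in N dimensions from correlated measurement noise: sharp rate exponents for records of fixed length

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Langevin process with smooth, unknown coefficients and positive definite diffusion matrix is observed in nondegenerate Ornstein–Uhlenbeck noise with unknown parameters. The record has fixed length, the sampling step $\Delta$ tends to zero, and the relaxation times of the noise are of order $\Delta^\gamma$ for a given $\gamma\in[0,1]$. The best error exponent for extracting the time average of the diffusion matrix is determined in three cases. If the diffusion matrix is constant along some direction, the exponent is $\gamma/4$, so a separation of time scales is indispensable. For generic polynomial diffusion matrices of degree at least two in $N\ge2$ dimensions it is $\max(\gamma,1-2\gamma)/4$, so no separation is needed. In one dimension, for a diffusion function of unknown form with almost everywhere nonzero derivative, it is a W-shaped function of $\gamma$ with four linear pieces. In the last two cases the least favourable $\gamma$ allows exactly the rate $\Delta^{1/12}$.

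## I. Introduction

Drift and diffusion functions of a Langevin process can be read off from the conditional moments of its increments [1]. Measurement noise distorts these moments. Corrections are available for strong uncorrelated noise [2] and for exponentially correlated noise [3].

Lehle [4] extended the latter correction to $N$ dimensions. His method extracts the noise parameters together with polynomial drift and diffusion functions, provided the noise relaxes much faster than the process. Scholz et al. [5] removed the polynomial ansatz but kept the assumption on the time scales.

Optimal rates are known for related problems. In uncorrelated noise, a diffusion coefficient can be estimated from a record of fixed length with error $\Delta^{1/4}$, and no better [6,7]. Brownian motion in Ornstein–Uhlenbeck noise of fixed relaxation time was considered in [8]. In filtering theory, quadratic variations are known to carry information on a hidden state [9,10]. The quadratic variation of a local variance, and its covariation with the observed series, can be estimated at rate $\Delta^{1/4}$ [11–13]; see [14] for recent results with jumps. To my knowledge, the accuracy with which a process of unknown, state-dependent diffusion can be separated from slowly relaxing noise has not been determined.

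The aim of this paper is to find out how far the restriction on time scales in [4] can be lifted for a finely sampled record of fixed length. The local variance of the noisy series is the sum of a diffusion matrix and a constant noise strength. The task is to split this sum. Three sources of information are available:

- moving averages of the series;
- the fluctuations of its local variance;
- the correlation of these fluctuations with the series itself.

Faster noise improves the first source and degrades the other two. It will be shown that combining them gives the optimal exponent for three classes of processes. In two of these classes the hardest noise has an intermediate relaxation time.

Sections II and III define the process and the noise, and Section IV states the results. Section V provides local estimates, from which the estimators are built in Section VI. Section VII proves the lower bounds. Section VIII applies the results to examples, including the test cases of [4]. Two longer calculations are given in Appendices A and B.

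## II. Stochastic process

Let $X(t)$, $0\le t\le1$, be a non-exploding solution in $\mathbb R^N$ of the Itô equation

$$dX=b(X)\,dt+\sqrt{D(X)}\,dW. \tag{1}$$

The drift $b=D^{(1)}$ and the diffusion matrix $D=D^{(2)}$ are infinitely differentiable, and $D$ is positive definite everywhere. The initial value has a density. Stationarity is not required. The covariation rate of two functions of $X$ is

$$\Gamma(F,G)=\nabla F^{t}D\,\nabla G,$$

applied componentwise to vectors. In particular $\Gamma(x,x)=D$.

The drift cannot be estimated consistently from a record of fixed length, even without noise. The quantity to be extracted is the mean diffusion

$$I=\int_0^1D(X(t))\,dt .$$

Four properties of $D$ will be used.

- $D$ is **flat** if it is invariant under all translations along some fixed direction.
- $D$ has **full rank** if the gradients of its entries span $\mathbb R^N$ at almost every $x$.
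- $D$ has a **decoupled coordinate** if $D_{NN}$ depends only on $x_N$ and $D_{Nj}=0$ for $j<N$. This always holds for $N=1$.
- $D$ is **rigid** if there is an order $q$ such that the following holds at almost every $x$. Let $H$ be a constant symmetric matrix and $w$ a polynomial vector field of degree at most $q+1$ with $w(x)=0$. If
$$(\nabla w)D+D(\nabla w)^t=H \tag{2}$$
holds up to and including Taylor order $q$ at $x$, then $H=0$ and $w=0$.

Here $(\nabla w)_{ij}=\partial_jw_i$. The left side of Eq. (2) is the first-order change in the covariance of the increments when $X$ is replaced by $X+\varepsilon w(X)$. Rigidity excludes deformations that would look like a change of noise strength.

**Proposition 1.** *Let $N\ge2$ and $d\ge2$. Every polynomial $D$ of degree at most $d$ whose coefficients lie outside a certain proper algebraic subset has full rank and is rigid, with $q$ depending only on $N$.*

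The proof is given in Appendix B.

## III. Measurement noise

The noise is a stationary Ornstein–Uhlenbeck process, independent of $X$:

$$dY=-\theta^{-1}AY\,dt+\theta^{-1/2}\sqrt B\,dW'. \tag{3}$$

The eigenvalues of $A$ have positive real parts and $B$ is positive definite. The relaxation times are proportional to $\theta$. The covariance of $Y$ does not depend on $\theta$, so the noise remains strong as $\theta\to0$. The matrix $\beta=B/\theta$ will be called the noise strength.

## IV. Noisy time series and attainable accuracy

The data are the values of $X^*=X+Y$ at the times $0,\Delta,2\Delta,\dots,1$. The limit considered is

$$\Delta\to0,\qquad \theta=\Delta^\gamma,\qquad 0\le\gamma\le1 .$$

For $\gamma=1$ the noise relaxes within a few sampling steps, as in the simulations of [4]. For $\gamma=0$ it is as slow as the process. The number $\gamma$ is given, whereas $b,D,A,B$ are unknown.

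Define exponents $\alpha_1\le\alpha_2\le\alpha_3$ as follows.

| | $0\le\gamma\le\frac16$ | $\frac16\le\gamma\le\frac14$ | $\frac14\le\gamma\le\frac13$ | $\frac13\le\gamma\le1$ |
|---|---|---|---|---|
| $\alpha_1$ | $\gamma/4$ | $\gamma/4$ | $\gamma/4$ | $\gamma/4$ |
| $\alpha_2$ | $1/4-\gamma$ | $\gamma/2$ | $1/4-\gamma/2$ | $\gamma/4$ |
| $\alpha_3$ | $1/4-\gamma/2$ | $1/4-\gamma/2$ | $1/4-\gamma/2$ | $\gamma/4$ |

The symbol $O_P$ denotes a bound in probability, and $|\cdot|$ is the Euclidean norm of a vector or of the entries of a matrix.

**Theorem 1 (estimators).** *Let $\eta>0$. There are estimators, using only the data, $\gamma$, $\eta$ and in (iii) the order $q$, such that*

1. *$\hat I-I=O_P(\Delta^{\alpha_1})$ for every model;*
2. *$\hat I-I=O_P(\Delta^{\alpha_2-\eta})$ if $D$ has full rank;*
3. *$\hat I-I=O_P(\Delta^{\alpha_3-\eta})$ if $D$ has full rank and is rigid.*

*These statements are referred to as (i)–(iii). In (ii), $\eta=0$ is allowed if $\gamma\le1/6$ or $\gamma\ge1/3$. The bounds also hold along $\Delta$-dependent models converging to a model with the stated property. Here convergence means that $B$ converges, $X(0)$ converges almost surely, and $b,D$ converge with all derivatives uniformly on compact sets.*

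**Theorem 2 (lower bounds).** *Fix any model as in Sections II and III, and let $\alpha=\alpha_3$. If $D$ has a decoupled coordinate, $\alpha=\alpha_2$ may be taken instead. If $D$ is flat, $\alpha=\alpha_1$ may be taken.*

*There is a $c>0$ and, for every small $\Delta$, a second model with the same $A$ and $\theta$ such that every estimator satisfies*

$$P\big(|\hat I-I|>c\Delta^{\alpha}/3\big)\ge1/3$$

*in at least one of the two models. If $\alpha>0$, the second model converges to the first in the sense of Theorem 1.*

The optimal exponent is therefore

- $\alpha_1$ for flat $D$;
- $\alpha_2$ for $D$ of full rank with a decoupled coordinate;
- $\alpha_3$ for rigid $D$ of full rank.

For $\gamma\le1/3$ the same exponents apply to the noise strength $\beta$. This follows from Eq. (7) below, which gives $I+\beta$ with an error of smaller order.

## V. Local estimates

Let $\chi$ act on each coordinate as a smooth function that is the identity on $[-R,R]$ and has a compactly supported derivative. Replacing $b,D$ by $b\circ\chi,D\circ\chi$ changes the path only with a probability that tends to zero as $R\to\infty$. For Theorem 1 it may therefore be assumed that the coefficients and their derivatives are bounded.

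Expectations are written $\langle\cdot\rangle$. Conditioning on $(X,Y)$ up to time $t$ is written $\langle\cdot\rangle_t$. In Sections V and VI and Appendix A, $O(\cdot)$ denotes a bound in every $L^p$ norm, $p<\infty$, uniformly in time and in $\Delta$.

Let $F$ be smooth, with derivatives bounded uniformly in $\Delta$. Let $h\to0$ be a multiple of $\Delta$. An **$h$-estimate** of $F$ is a family of statistics $\hat F(t)$, computed from the data in $[t,t+h]$ for grid times $t$, with

$$\hat F(t)-F(X(t))=O(h^{1/2}),\qquad \langle\hat F(t)\rangle_t-F(X(t))=O(h). \tag{4}$$

An $h$-estimate is also an estimate for every larger $h$. The local variance of the noisy series is

$$S(x)=D(x)+\beta. \tag{5}$$

**Lemma 1.** *The following $h$-estimates can be constructed without knowledge of $b,D,A,B$.*

- *(a) For $\gamma>0$, the coordinates $x_i$ have estimates with $h\asymp\theta^{1/2}$.*
- *(b) For $\gamma<1/2$, the entries of $S$ have estimates with $h\asymp\Delta^{1/2}/\theta$.*
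- *(c) If $F,G$ have $\ell$-estimates, then $\Gamma(F,G)$ has an estimate with $h\asymp\ell^{1/2}$.*
- *(d) If $F$ has an $\ell$-estimate and $\ell=O(\theta^2)$, then $\Gamma(F,x_i)$ has an estimate with $h\asymp(\ell/\theta)^{1/2}$.*

The proof is given in Appendix A. It adapts pre-averaging [7], the differencing of local variances [12,13], and Zhou's products of nested increments [15], keeping track of $\theta$.

Two consequences of Eq. (4) will be needed. First, a polynomial in $h$-estimates of bounded functions is an $h$-estimate of the same polynomial in those functions. This follows by expanding in the errors. Second, with $J=\lfloor1/h\rfloor$,

$$\mathcal M[\hat F]:=\frac1J\sum_{j=0}^{J-1}\hat F(jh)=\int_0^1F(X)\,dt+O(h). \tag{6}$$

Indeed, the difference $\hat F(jh)-h^{-1}\int_{jh}^{(j+1)h}F(X)dt$ is known at time $(j+1)h$. It is $O(h^{1/2})$ and has conditional mean $O(h)$ at time $jh$. Burkholder's inequality bounds the mean of the centred differences by $O((h/J)^{1/2})=O(h)$. The omitted end of the record contributes $O(h)$.

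In particular, for $\gamma<1/2$,

$$\mathcal M[\hat S]=I+\beta+O(\Delta^{1/2-\gamma}). \tag{7}$$

## VI. Extracting noise strength and mean diffusion

This section proves Theorem 1. The constants depend only on bounds for finitely many derivatives of the coefficients and on nondegeneracy conditions that are open. The arguments therefore apply equally along converging sequences of models.

### A. Fast noise

For $\gamma>0$, Lemma 1(a,c) gives an estimate of $D=\Gamma(x,x)$ with $h\asymp\theta^{1/4}$. Equation (6) proves (i). For $\gamma=0$, statement (i) is trivial.

This also proves (ii) and (iii) for $\gamma\ge1/3$. For $\gamma<1/3$, Eq. (7) shows that it suffices to estimate $\beta$ at the claimed rate.

### B. Slow noise

Let $\gamma\le1/6$. For an $N$-tuple $z$ of entries of $S$, with Jacobian $\nabla z$, put

$$g=\Gamma(z,z)=(\nabla z)D(\nabla z)^t,\qquad Q=\Gamma(z,x)=(\nabla z)D .$$

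If $\operatorname{adj}$ denotes the adjugate matrix, then

$$Q^t\operatorname{adj}(g)\,Q=\det(g)\,D. \tag{8}$$

This is immediate for invertible $\nabla z$ and follows in general by continuity.

Since $\Delta^{1/2}/\theta\le\theta^2$, Lemma 1(b,c,d) gives estimates of $S,g,Q$ with a common $h\asymp\Delta^{1/4}/\theta$. Summing over all tuples, define

$$\hat\beta=\frac{\sum_z\mathcal M\big[\det(\hat g)\hat S-\hat Q^t\operatorname{adj}(\hat g)\hat Q\big]}{\sum_z\mathcal M[\det\hat g]} .$$

Subtract $\beta$ times the denominator from the numerator. The result is the mean of a polynomial in $\hat g,\hat Q,\hat S-\beta$. By Eq. (8) this polynomial estimates zero, so its mean is $O(h)$.

The denominator tends to $\sum_z\int_0^1\det g(X)\,dt$. The integrand is nonnegative and continuous, and by full rank its sum over $z$ is almost surely positive at $t=0$. Hence $\hat\beta-\beta=O_P(\Delta^{1/4-\gamma})$. This proves (ii) for $\gamma\le1/6$ and (iii) for $\gamma=0$.

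### C. Intermediate relaxation times

Let $0<\gamma<1/3$. By dominated convergence it suffices to prove the bounds conditionally on $X(0)=x_0$, for almost every $x_0$.

Choose the tuple $z$ that maximizes $\det\hat g(0)$. With probability tending to one, its Jacobian is invertible at $x_0$. There are finitely many tuples, so it suffices to treat a fixed one with this property.

Near $x_0$, every smooth $F$ can be written as $F^\sharp(z(x))$. Let $\psi=x^\sharp$ be the local inverse of $z$. Then

$$(\nabla\psi)\,g^\sharp\,(\nabla\psi)^t+\beta-S^\sharp=0. \tag{9}$$

**Lemma 2.** *Suppose that $F$ and $z$ have $h$-estimates with $h\asymp\Delta^r$, $r>0$. For every $k$ and $\eta>0$, the derivatives of $F^\sharp$ of orders $0,\dots,k$ at the point $z_*=\hat z(0)$ can be estimated with error $O_P(h\Delta^{-\eta})$.*

*Proof.* Choose $\kappa>0$ with $2\kappa<r$ and $(k+2)\kappa\le\eta$. Then choose $m\ge k$ with $(m+1)\kappa\ge r$. Put $\tau=\Delta^{2\kappa}$ and, for $1\le j\le J=\lfloor\tau/h\rfloor$,

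$$u_j=\frac{z(X(jh))-z_*}{\sqrt\tau},\qquad \hat u_j=\frac{\hat z(jh)-z_*}{\sqrt\tau}.$$

Let $p(u)$ be the vector of monomials of degree at most $m$. Fit $\hat F(jh)$ by $\hat a\cdot p(\hat u_j)$ in the least squares sense.

With probability tending to one, $X$ stays in a given neighbourhood of $x_0$ until time $\tau$. Thus $F^\sharp$ may be extended outside the corresponding neighbourhood of $z(x_0)$ with bounded derivatives. Let $a$ be the Taylor coefficients of $u\mapsto F^\sharp(z_*+\sqrt\tau u)$, and put $e_j=\hat F(jh)-F(X(jh))$. On the event just described,

$$\hat F(jh)-a\cdot p(\hat u_j)=e_j+a\cdot[p(u_j)-p(\hat u_j)]+O(\tau^{(m+1)/2}).$$

Multiply the first two terms on the right by $p(\hat u_j)$. The product is a polynomial in $e_j$ and $\hat u_j-u_j$ without constant term. Its coefficients are $O(1)$ and are known at time $jh$. By Eq. (4) it is $O((h/\tau)^{1/2})$, with conditional mean $O(h/\tau)$. Its average over $j$ is therefore $O(h/\tau)$.

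The process $[z(X(\tau s))-z(x_0)]/\sqrt\tau$ converges in law to a nondegenerate Brownian motion $\omega(s)$. Hence the normal matrix $J^{-1}\sum_jp(\hat u_j)p(\hat u_j)^t$ converges in law to

$$\int_0^1p(\omega(s))\,p(\omega(s))^t\,ds.$$

This matrix is almost surely invertible. To see this, take as many distinct positive times as there are monomials. The determinant of the corresponding vectors $p(\omega(s))$ is a nonzero polynomial in variables with a joint density. These vectors are thus almost surely independent, and continuity of $\omega$ gives the claim.

It follows that $\hat a-a=O_P(h/\tau+\tau^{(m+1)/2})$. Passing to derivatives costs at most a factor of order $\tau^{-k/2}$. The choice of $\kappa$ and $m$ completes the proof. ∎

Lemma 1 gives estimates of $x$ with $h\asymp\theta^{1/2}$, and of $g$ and $S$ with $h\asymp\Delta^{1/4}\theta^{-1/2}$. Both values exceed the value $\Delta^{1/2}/\theta$ available for $z$. Lemma 2 and Eq. (9), evaluated at $z_*$, therefore give $\beta$ with error

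$$O_P\big(\Delta^{-\eta}\,[\theta^{1/2}+\Delta^{1/4}\theta^{-1/2}]\big). \tag{10}$$

This proves the remaining part of (ii).

### D. Rigid diffusion matrices

Again let $0<\gamma<1/3$. Rigidity allows the term $\theta^{1/2}$ in Eq. (10) to be removed.

Let $v$ consist of $\beta$ and the Taylor coefficients of $\psi$ at $z_*$ of orders $1,\dots,q+1$. Let $\Phi(v')$ be the Taylor polynomial of order $q$ of the left side of Eq. (9), with $v$ replaced by a trial value $v'$. The map $\Phi$ is quadratic and $\Phi(v)=0$.

For a variation $(\dot\beta,\dot\psi)$ put $w=\dot\psi\circ\psi^{-1}$. The derivative of $\Phi$ at $v$ is the Taylor polynomial of

$$\big[(\nabla w)D+D(\nabla w)^t+\dot\beta\big]\circ\psi .$$

Rigidity at $x_0$ says that this linear map is injective when $\psi(z_*)=x_0$. Injectivity is an open condition, and $\psi(z_*)\to x_0$ in probability. With probability tending to one, therefore,

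$$|\Phi(v')|\ge c_0|v'-v|$$

on a ball of fixed radius around $v$, for some $c_0>0$.

Subsection C provides a preliminary estimate $\tilde v$ whose error is a positive power of $\Delta$. Form $\hat\Phi$ from the estimated Taylor coefficients of $g^\sharp$ and $S^\sharp$. Let $\hat v$ minimize $|\hat\Phi|$ on the closed ball of radius $1/|\log\Delta|$ around $\tilde v$. This ball contains $v$ with probability tending to one, and then

$$c_0|\hat v-v|\le|\Phi(\hat v)|\le2\sup_{\rm ball}|\hat\Phi-\Phi|=O_P(\Delta^{1/4-\eta}\theta^{-1/2}).$$

This proves (iii) and completes the proof of Theorem 1. ∎

## VII. Limits for arbitrary estimators

This section proves Theorem 2. Two models are driven by the same Wiener process and held together by a feedback force. The cost of this force is measured by relative entropy. The device comes from the theory of asymptotic couplings [16,17]. Here it is combined with a triangular square root of the diffusion matrix, which permits a different feedback rate for each coordinate.

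### A. Comparison models

Put $\varepsilon=c\Delta^\alpha$, with $c$ small. Let $E$ be the matrix whose only nonzero entry is $E_{NN}=1$. In the second model, $B$ is replaced by $B-\theta\varepsilon E$. Its signal is $\varphi(X')$, where $X'$ has drift $b$, diffusion matrix $D'$, and the same initial value as $X$. There are three cases.

**Case 1:** $D$ is flat and $\alpha=\alpha_1$. Rotate the coordinates so that $D$ does not depend on $x_N$. Take $\varphi(x)=x$ and $D'=D+\varepsilon E$.

**Case 2:** $D$ has a decoupled coordinate, $\gamma\le1/4$ and $\alpha=\alpha_2$. Take $D'=D$, and let $\varphi$ change only the last coordinate:

$$\varphi_N(x)=\int_0^{x_N}\sqrt{1+\varepsilon/D_{NN}(s)}\;ds .$$

**Case 3:** $D$ is arbitrary and $\alpha=\alpha_3$. Take $\varphi(x)=x$ and $D'=D+\varepsilon E$. This case also covers $\alpha_2$ for $\gamma\ge1/4$.

In Cases 1 and 3 an inward drift is added outside the ball of radius $1/\Delta$ if this is needed to prevent explosion. In Case 2 the map $\varphi$ is a diffeomorphism, so $\varphi(X')$ is again a process of the form (1). For $\alpha>0$ these models converge to the given one. In every case

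$$(\nabla\varphi)D'(\nabla\varphi)^t=D+\varepsilon E. \tag{11}$$

In both models, split the noise into independent stationary parts $Y'+Y''$, where $Y''$ obeys Eq. (3) with $B/2$ in place of $B$. For the second model introduce the $2N$-dimensional state $(\zeta,x)$, with

$$\zeta=\sqrt\theta\,[\varphi(X')+Y'],\qquad x=X'.$$

The data are the grid values of $\zeta/\sqrt\theta+Y''$. Let $L$ be the generator of $X'$. By Eq. (11), the state has drift and diffusion matrix

$$\tilde\mu=\begin{pmatrix}\sqrt\theta\,L\varphi+\theta^{-1/2}A\varphi-\theta^{-1}A\zeta\\ b\end{pmatrix},\qquad
\tilde\Sigma=\begin{pmatrix}\theta D+B/2&\sqrt\theta\,(\nabla\varphi)D'\\ \sqrt\theta\,D'(\nabla\varphi)^t&D'\end{pmatrix}. \tag{12}$$

The coefficients $\mu,\Sigma$ of the first model are obtained by setting $\varepsilon=0$. The upper left block of $\tilde\Sigma$ does not contain $\varepsilon$.

Choose $R$ so that $X$ stays in $[-R+1,R-1]^N$ with probability at least $0.99$. Then $X'$ stays in $[-R,R]^N$ with probability at least $0.99-C\varepsilon^2$, by the usual Gronwall estimate for equations whose coefficients differ by $O(\varepsilon)$. Here and below, $C$ does not depend on $c$ or $\Delta$.

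At the cost of these exit probabilities, replace $x$ by $\chi(x)$ in Eq. (12) and in the integrand of the mean diffusion. The coefficients are then globally Lipschitz. For small $c$, the matrices $\Sigma$ and $\tilde\Sigma$ are bounded and positive definite, uniformly in $\Delta$.

Finally, the second model may be started from the initial state of the first. Given $X(0)$ in the cube, this changes the mean and covariance of the nondegenerate Gaussian vector $Y'(0)$ by $O(\varepsilon)$. The cost in total variation is at most $Cc$.

### B. Feedback rates

Put

$$\lambda_*=\max(\theta^{-1/2},\theta\Delta^{-1/2})=\Delta^{-2\alpha_3}.$$

Assign the rate $1/\Delta$ to the components of $\zeta$ and the rate $\lambda_*$ to those of $x$. In Case 1 only, lower the rate of $x_N$ to $\theta^{-1/2}$. The rates satisfy $\lambda_1\ge\dots\ge\lambda_{2N}\ge\theta^{-1/2}$. Let $\Lambda$ be the diagonal matrix of the rates.

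For every state $Z$ and displacement $\delta=(\delta_\zeta,\delta_x)$,

$$|\tilde\mu(Z+\delta)-\mu(Z)|^2\le C(|\Lambda\delta|^2+c^2), \tag{13}$$

$$\lambda_{\max(i,j)}\,|\tilde\Sigma_{ij}(Z+\delta)-\Sigma_{ij}(Z)|^2\le C(|\Lambda\delta|^2+c^2). \tag{14}$$

To check these bounds, consider first the effect of the displacement. The drift changes by at most

$$C(|\delta_\zeta|/\theta+|\delta_x|/\sqrt\theta)\le C|\Lambda\delta|.$$

The diffusion matrix depends only on coordinates with rate $\lambda_*$. Its entries therefore change by at most $C|\Lambda\delta|/\lambda_*$. In the upper left block there is an additional factor $\theta$. These changes satisfy Eq. (14), because $\lambda_*\ge1$ and $\theta^2/\Delta\le\lambda_*^2$.

Next compare the models at the same state. Only the last row and column of the diffusion matrix differ. In Cases 1 and 3 the difference is $O(\varepsilon)$, the drifts agree, and $\lambda_{2N}\varepsilon^2=c^2$. In Case 2 the difference is $O(\varepsilon\sqrt\theta)$ and the drifts differ by $O(\varepsilon/\sqrt\theta)$. The required bound is then

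$$\varepsilon^2(\theta\lambda_*+\theta^{-1})=\varepsilon^2(\Delta^{2\gamma-1/2}+\Delta^{-\gamma})\le2c^2 .$$

This proves Eqs. (13) and (14).

Let $\sigma,\tilde\sigma$ be the lower triangular Cholesky factors of $\Sigma,\tilde\Sigma$. Row $k$ of such a factor depends only on the leading $k\times k$ block. The dependence is Lipschitz on bounded, uniformly positive definite matrices. Since the rates are nonincreasing, Eq. (14) gives for the rows

$$\sum_k\lambda_k|\tilde\sigma_k(Z+\delta)-\sigma_k(Z)|^2\le C_1(|\Lambda\delta|^2+c^2). \tag{15}$$

### C. Coupling of the paths

Let $dZ=\mu(Z)dt+\sigma(Z)dW$ describe the first model, where $W$ now has $2N$ components. With $K=(C_1+1)/2$, solve

$$d\delta=-K\Lambda\delta\,dt+[\tilde\sigma(Z+\delta)-\sigma(Z)]\,dW,\qquad\delta(0)=0. \tag{16}$$

Itô's formula and Eq. (15) give

$$\frac d{dt}\langle\delta^t\Lambda\delta\rangle\le-\langle|\Lambda\delta|^2\rangle+C_1c^2,$$

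and hence

$$\int_0^1\langle|\Lambda\delta|^2\rangle\,dt\le C_1c^2. \tag{17}$$

The process $\tilde Z=Z+\delta$ solves the equation of the second model driven by $dW+u\,dt$, where

$$u=\tilde\sigma(\tilde Z)^{-1}\big[\mu(Z)-\tilde\mu(\tilde Z)-K\Lambda\delta\big].$$

For adapted $u$, the relative entropy of the law of $W+\int u\,dt$ with respect to Wiener measure is at most $\frac12\int\langle|u|^2\rangle dt$. This is Föllmer's bound; see [18]. Apply it conditionally on $Z(0)$. By Eqs. (13) and (17) the entropy is at most $Cc^2$. Pinsker's inequality then shows that the law of $\tilde Z$ is within $Cc$ of that of the second model in total variation.

### D. Coupling of the data

The data computed from $Z$ and from $\tilde Z$ still differ by $\delta_\zeta(j\Delta)/\sqrt\theta$. This difference can be absorbed by $Y''$.

Integrate the first $N$ components of Eq. (16) from $s$ to $j\Delta$. Take mean squares and average over $s\in[(j-1)\Delta,j\Delta]$. Using $|\delta_\zeta|\le\Delta|\Lambda\delta|$ and Eq. (15) yields

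$$\langle|\delta_\zeta(j\Delta)|^2\rangle\le C\Delta\int_{(j-1)\Delta}^{j\Delta}\big(\langle|\Lambda\delta|^2\rangle+c^2\big)\,dt. \tag{18}$$

The grid values of $Y''$ form a Gaussian autoregression that is independent of $(Z,\delta)$. Because $\Delta\le\theta$, its transition matrix is bounded and its innovation covariance is at least $C^{-1}(\Delta/\theta)\,\mathrm{Id}$. Condition on $(Z,\delta)$ and shift this sequence by $\delta_\zeta(j\Delta)/\sqrt\theta$. The shift vanishes at $j=0$. By Eqs. (17) and (18), the mean relative entropy is at most

$$\frac C\Delta\sum_j\langle|\delta_\zeta(j\Delta)|^2\rangle\le Cc^2 .$$

Let $\mathcal X$ be the data computed from $Z$, and let $\tilde I$ be the mean diffusion of the second model computed along $\tilde Z$. The two entropy bounds show that $(\mathcal X,\tilde I)$ is within $Cc$ in total variation of the joint law of data and mean diffusion in the second model.

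By Eqs. (11) and (17),

$$\big\langle|\tilde I-I-\varepsilon E|\big\rangle\le\frac C{\lambda_*}\int_0^1\langle|\Lambda\delta|\rangle\,dt\le Cc\,\Delta^{2\alpha_3}=o(\varepsilon).$$

The last step uses $\alpha\le\alpha_3$ and $\alpha_3\ge1/12$. Thus the probability that an estimate $\hat I(\mathcal X)$ lies within $\varepsilon/3$ of both $I$ and $\tilde I$ tends to zero, uniformly over estimators.

Including the exit probabilities, the success probabilities in the two models add up to at most $1.02+Cc+o(1)$. For small $c$ and $\Delta$ this is less than $4/3$. One of the failure probabilities is therefore at least $1/3$. ∎

## VIII. Application to examples

The two-dimensional test case of [4] has

$$b=(x-xy,\;x^2-y)^t,\qquad D=\tfrac12\operatorname{diag}(1,\,1+x^2).$$

This matrix is flat, as is that of the four-dimensional test case. The optimal error is exactly of order $\theta^{1/4}$. On a record of fixed length, sampling faster than the noise relaxes does not improve this order. Without a separation of time scales no estimator is consistent in both of the models compared in Theorem 2.

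Now add a small multiple of $(1+x^2+y^2)\,\mathrm{Id}$ to $D$, followed by a sufficiently small generic quadratic perturbation. The matrix remains positive definite, the process does not explode, and the model stays within the quadratic ansatz of [4]. By Proposition 1 the optimal exponent becomes $\alpha_3$. Noise that is as slow as the process now permits the rate $\Delta^{1/4}$, the same as noise that relaxes in a few steps. The hardest case is $\theta=\Delta^{1/3}$, with rate $\Delta^{1/12}$.

Finally, $D=\operatorname{diag}(1+x_1^2,\dots,1+x_N^2)$ has full rank and a decoupled coordinate for every $N$. So does every scalar $D$ whose derivative is almost everywhere nonzero. Here the optimal exponent is $\alpha_2$. At $\gamma=0,\frac16,\frac14,\frac13,1$ it takes the values

$$\tfrac14,\quad\tfrac1{12},\quad\tfrac18,\quad\tfrac1{12},\quad\tfrac14 .$$

There are two hardest relaxation times, $\Delta^{1/6}$ and $\Delta^{1/3}$. At both, the upper and lower bounds agree up to constants.

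## IX. Conclusions

For finely sampled records of fixed length, the need for a separation of time scales depends on the diffusion matrix. It cannot be avoided if this matrix is constant along a direction. It can be dropped if the matrix has full rank, and no polynomial ansatz is then required. The optimal exponent has been found for every $\gamma\in[0,1]$ in the flat case, and in the full-rank cases with rigidity or with a decoupled coordinate.

Several questions remain open. The three classes do not contain every diffusion matrix. For the others, the theorems place the exponent between $\alpha_1$ and $\alpha_3$, or between $\alpha_2$ and $\alpha_3$ under full rank. Where $\eta>0$ is needed, the exponent is sharp but smaller factors are undetermined. The comparison model of Case 2 is in general not polynomial, so that bound need not hold when a polynomial form is known in advance. Records of growing length contain further information, including information on the drift, and have not been treated.

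## Appendix A: Construction of the local estimates

**Part (a).** Average $X^*$ over the grid points in $[t,t+h]$. The contribution of $X$ satisfies Eq. (4). Because $\Delta\le\theta$, the average of $Y$ is Gaussian with variance $O(\theta/h)$, and its conditional mean is $O(\theta/h)$. For $h\asymp\sqrt\theta$ this gives Eq. (4).

**An averaging step.** Let $t_j=t+j\ell$ and $s\ge1$. Suppose that statistics $\xi_j$, computed from the data in $[t_j,t_{j+4}]$, satisfy

$$\xi_j=\xi'_j+U_{j+1}-U_j,\qquad \xi'_j,\,U_j=O(s),\qquad \langle\xi'_j\rangle_{t_j}=f(X(t_j))+O(s\sqrt\ell), \tag{A1}$$

where $\xi'_j$ is known at time $t_{j+4}$. Then the mean of the first $J\asymp s/\sqrt\ell$ of these statistics is an $h$-estimate of $f$, with $h\asymp s\sqrt\ell$.

Indeed, the terms $U_j$ telescope to $O(s/J)=O(h)$. The centred variables $\xi'_j-\langle\xi'_j\rangle_{t_j}$ are martingale differences within each residue class modulo 4. Their mean is $O(s/\sqrt J)=O(\sqrt h)$ and has conditional expectation zero at time $t$. Finally, $f(X(t_j))-f(X(t))$ is $O(\sqrt h)$ with conditional mean $O(h)$, by Itô's formula.

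Below, a prefix $d$ and an index $j$ denote an increment over $[t_j,t_{j+1}]$.

**Part (b).** Take $\ell=\Delta$, $s=1/\theta$, $U_j=0$ and $\xi_j=dX^*_j(dX^*_j)^t/\Delta$. Independence of $X$ and $Y$ and the explicit transition law of $Y$ give

$$\langle\xi_j\rangle_{t_j}=S(X(t_j))+O(\sqrt\Delta+\Delta/\theta^2).$$

For $\gamma<1/2$ the remainder is $O(\sqrt\Delta/\theta)$, as required by Eq. (A1).

**Part (c).** Call a variable of *type $j$* if it is known at time $t_{j+1}$, is $O(\sqrt\ell)$, and has conditional mean $O(\ell)$ at time $t_j$. The increments $dF_j,dG_j$ of $F(X),G(X)$ are of type $j$. So are the errors $e_j,e'_j$ of $\hat F(t_j),\hat G(t_j)$. A product of variables of types $i<k$ has conditional mean $O(\ell^{3/2})$ at time $t_i$, as is seen by conditioning first at $t_k$. Define

$$\begin{aligned}\ell\xi_j&=[\hat F(t_{j+3})-\hat F(t_j)]\,[\hat G(t_{j+2})-\hat G(t_{j+1})]\\&=(dF_j+dF_{j+1}+dF_{j+2}+e_{j+3}-e_j)(dG_{j+1}+e'_{j+2}-e'_{j+1}).\end{aligned}$$

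The products of equal type are

$$dF_{j+1}\,dG_{j+1}+dF_{j+2}\,e'_{j+2}-dF_{j+1}\,e'_{j+1}.$$

The first has conditional mean $\ell\,\Gamma(F,G)(X(t_j))+O(\ell^{3/2})$. The other two telescope. Thus Eq. (A1) holds with $s=1$ and $U_j=dF_{j+1}e'_{j+1}/\ell$.

**Part (d).** Put $r_j=dF_j-e_j$, which is of type $j$, and define

$$\ell\xi_j=[\hat F(t_{j+2})-\hat F(t_j)]\,dX^*_{j+1}=(r_j+dF_{j+1}+e_{j+2})(dX_{j+1}+dY_{j+1}).$$

Since $dY_j=O(\sqrt{\ell/\theta})$, one has $\xi_j=O(\theta^{-1/2})$. The conditional means at time $t_j$ are as follows.

- The products with $dX_{j+1}$ give $\ell\,\Gamma(F,x)(X(t_j))+O(\ell^{3/2})$.
- The product $e_{j+2}\,dY_{j+1}$ gives $O(\ell^{3/2}\theta^{-1/2})$, by conditioning at $t_{j+2}$.
- The product $dF_{j+1}\,dY_{j+1}$ gives $O(\ell^2/\theta)$, because its factors are conditionally independent at $t_{j+1}$.
- The product $r_j\,dY_{j+1}$ gives
$$(e^{-A\ell/\theta}-\mathrm{Id})\,\big\langle r_j\,[Y(t_j)+dY_j]\big\rangle_{t_j}=O(\ell^2\theta^{-3/2}).$$

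For $\ell=O(\theta^2)$ all remainders are $O(\ell^{3/2}\theta^{-1/2})$. Thus Eq. (A1) holds with $s=\theta^{-1/2}$ and $U_j=0$. ∎

## Appendix B: Genericity of rigid diffusion matrices

At a given point, full rank and rigidity of order $q$ each mean that a certain matrix has a nonzero maximal minor. These minors are polynomials in $x$ and in the coefficients of $D$. A minor that is nonzero at $x=0$ is nonzero at almost every $x$. To prove Proposition 1, it therefore suffices to give one example of degree at most two for each property at $x=0$. The examples need to be positive definite only at that point.

For full rank take $D=\operatorname{diag}(1+x_i)$. For rigidity take

$$D=\operatorname{diag}(d_1,\dots,d_N),\qquad d_i=(s+i)^2,\qquad s=x_1+\dots+x_N .$$

Let $(H,w)$ be a formal power series solution of Eq. (2) with $w(0)=0$. The diagonal equations $2d_i\partial_iw_i=H_{ii}$ give

$$w_i=-\frac{a_i}{s+i}+p_i,\qquad a_i=H_{ii}/2,\qquad\partial_ip_i=0 .$$

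For $i\ne j$ put $u=\partial_jp_i$ and $v=\partial_ip_j$. Then $u$ does not depend on $x_i$, $v$ does not depend on $x_j$, and

$$a_i\frac{d_j}{d_i}+a_j\frac{d_i}{d_j}+d_ju+d_iv=H_{ij}.$$

The operator $\partial_i^3\partial_j^3$ annihilates $d_ju$, $d_iv$ and $H_{ij}$. Hence the sum of the first two terms is a polynomial in $s$. Their poles are distinct, so $a_i=a_j=0$.

Divide the remaining equation by $d_i$ and apply $\partial_j$. With primes denoting derivatives in $s$,

$$H_{ij}\,(1/d_i)'-(\partial_ju)\,(d_j/d_i)-u\,(d_j/d_i)'=0 .$$

Use $s$ and the $x_k$ with $k\ne i$ as variables. The coefficients $H_{ij},\partial_ju,u$ do not depend on $s$. The three functions of $s$ are polynomials in $1/(s+i)$ whose lowest degrees are 3, 0 and 2. They are linearly independent, so $H_{ij}=0$ and $u=0$. Since this holds for all $i\ne j$, it follows that $H=0$ and $w=0$.

It remains to pass to a finite order. Let $K_q$ be the space of solutions $(H,w)$ up to order $q$, as in the definition of rigidity. Truncation maps $K_{q+1}$ into $K_q$. An element of its kernel has $H=0$ and $w$ homogeneous of degree $q+2$. For such an element, $D(0)^{-1}w$ has an antisymmetric Jacobian. A field with antisymmetric Jacobian is affine, so $w=0$.

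The truncations are therefore injective, and they are bijective once the dimensions of the $K_q$ have stabilized. From that order on, every element of $K_q$ extends to a formal solution and thus vanishes. ∎
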